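# Koopman-based minimax rates: Deep generative models with full-rank Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the law of a deep generator can be learned in Wasserstein distance when every neuron is a $\beta$-smooth function of $t$ inputs. Published bounds leave a gap between $n^{-\beta/(2\beta+t)}$ and $n^{-\beta/(2\beta+t-2)}$. We determine the optimal dimension-free exponent for generators with full-rank Jacobians and $\beta\ge2$, apart from one small parameter range for smooth latent densities. These generators include normalizing flows with sparse layers. For a smooth latent density and $t\ge4$, the minimax rate is exactly $n^{-\beta/(2\beta+t-2)}$ at every depth, width and latent dimension. For the uniform latent law, the same holds when $(t-2)(t+1)>4\beta$. Both thresholds are sharp, and a second exponent takes over below them. The proof represents each neuron by a Koopman operator between Sobolev spaces, whose norm is controlled by a determinant.

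## 1 Introduction

A basic question in the theory of generative models is why they can learn high-dimensional distributions from moderate samples. One explanation is compositional structure: the generator is deep, and each neuron depends on only $t$ variables. In regression, this structure replaces the ambient dimension by $t$ in the minimax rate (Schmidt-Hieber, 2020).

The corresponding question for distributions is harder because the latent inputs are not observed. Chae (2022) proved that a GAN attains $n^{-\beta/(2\beta+t)}$ in the Wasserstein distance $W_1$, up to logarithms. For one layer, he proved the lower bound $n^{-\beta/(2\beta+t-2)}$ and conjectured it to be sharp. Stéphanovitch et al. (2024) confirmed the one-layer case on the torus, up to logarithms. However, applied to a deep generator, their bound has the whole latent dimension $d$ in place of $t$.

In this paper, we address the deep case for generators with full-rank Jacobians. We start from an idea that Hashimoto et al. (2024) introduced for supervised learning. They regard composition as a linear operator on a Sobolev space, bound its norm through a determinant, and convert the norm into a complexity bound. We apply this idea to the map that feeds a neuron. It shows that a smooth discriminator sees little of the fine structure of that neuron.

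Let $s_*=1/2$ for the uniform latent law and $s_*=\beta-1$ for a smooth latent density, and put $\mu_*=s_*+t/2$. The best exponent that is valid for all architectures is

$$
\min\{r_1,r_2\},\qquad r_1=\frac{\beta}{2\beta+t-2},\qquad r_2=\frac{\beta+\mu_*}{2(\beta+\mu_*)+t}. \tag{1}
$$

We prove this for all $t\ge2$ and $\beta\ge2$, except for the upper bound with a smooth latent density, $t=3$ and $\beta<5/2$. The exponent (1) is always strictly larger than $\beta/(2\beta+t)$.

The contributions of the paper are the following.

- We bound the entropy of a deep generative model as seen by discriminators of one scale, using the norms of localized Koopman operators (Subsections 4.1 and 4.2).
- When $r_1<r_2$, we show that the minimax rate is $n^{-r_1}$ for every architecture, with no logarithmic factor (Subsection 4.3).
- When $r_2<r_1$, we construct full-rank models for which $n^{-r_1}$ is unattainable, and we identify $r_2$ as the exponent that replaces $r_1$ (Subsection 4.4).

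## 2 Related works

**Rates for generative models.** Minimax Wasserstein rates are known for smooth densities (Liang, 2021; Niles-Weed & Berthet, 2022) and for densities on manifolds (Divol, 2022; Tang & Yang, 2023). Schreuder et al. (2021) and Stéphanovitch et al. (2024) treat smooth generators without compositional structure. All these exponents depend on the dimension of the support or of the latent space. Chae et al. (2023) and Chae (2022) obtained dimension-free exponents for composite generators. The latter is the closest earlier work. It needs no rank assumption and allows the smoothness to vary between layers. Its estimator uses one discriminator for each pair of candidates, in the manner of Yatracos (1985). We use this device separately at each scale.

**Invertible generators.** Bai et al. (2019) designed discriminators for parametric invertible networks. Irons et al. (2022) and Marzouk et al. (2024) studied likelihood estimation for triangular flows and neural ODEs. Their nonparametric exponents depend on the ambient dimension.

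**Koopman-based bounds.** We take three ingredients from Hashimoto et al. (2024): the determinant bound for a Koopman operator, the completion of a non-injective map by the projection onto its kernel, and the Cauchy–Schwarz bound for the complexity of a Hilbert ball. They assume a Sobolev order above $d/2$. Localizing the operator allows us to use an order that does not depend on $d$.

**Table 1.** Upper bounds in $W_1$. Logarithms are omitted for earlier work.

| Authors | Generator | Rate |
|---|---|---|
| Schreuder et al. (2021) | one map of $d\ge 3$ variables | $n^{-1/d}$ |
| Stéphanovitch et al. (2024) | one map of $d\ge 2$ variables | $n^{-\beta/(2\beta+d-2)}$ |
| Chae et al. (2023) | composite | $n^{-\beta/(2\beta+2t)}$ |
| Chae (2022) | composite | $n^{-\beta/(2\beta+t)}$ |
| Theorem 5 | composite, full rank, $r_1<r_2$ | $n^{-\beta/(2\beta+t-2)}$ |
| Theorem 6 | composite, full rank, $r_2\le r_1$ | $n^{-r_2+o(1)}$ |

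## 3 Preliminaries

### 3.1 Notation

We write $Ja$ for the Jacobian of a map $a$, $T^*$ for the adjoint of $T$, $B(q,r)$ for a Euclidean ball, and $Pf=\int f\,dP$. The $C^\beta$ norm controls all derivatives up to order $\lfloor\beta\rfloor$. For noninteger $\beta$, it also controls the Hölder seminorm of order $\beta-\lfloor\beta\rfloor$ of the highest derivatives. The $L^2$-Sobolev space of order $s$ is $H^s$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters of Subsection 3.4, including the architecture. They never depend on $n$, on a scale, or on a particular generator.

### 3.2 Koopman operator

For $a:\mathbb R^d\to\mathbb R^t$, the Koopman operator is $K_aA=A\circ a$. Its adjoint sends $w$ to the density of the image of the signed measure $w\,du$, when this density exists. Thus $\int (K_aA)\,w=\int A\,K_a^*w$.

### 3.3 Sobolev spaces and Gaussian complexity

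Let $\xi=(\xi_i)$ be independent standard Gaussians. The Gaussian complexity $\Gamma(V)$ of $V\subset\ell^2$ is the supremum of $\mathrm E\max_{v\in V'}\langle\xi,v\rangle$ over finite $V'\subset V$. We use the following standard results.

- **(F1)** If $0\le s<\gamma$, then $\|mw\|_{H^s}\lesssim\|m\|_{C^\gamma}\|w\|_{H^s}$ (Triebel, 1992, §4.2.2).
- **(F2)** $V$ can be split into at most $\exp(C\Gamma(V)^2/\varepsilon^2)$ sets of diameter at most $\varepsilon$ (Sudakov's inequality; Ledoux & Talagrand, 1991, Theorem 3.18).
- **(F3)** For real $k\times k$ matrices, $\mathrm E\|\sum_i\xi_iM_i\|\le\sqrt{2v\log(2k)}$, where $v=\max\{\|\sum_iM_i^*M_i\|,\|\sum_iM_iM_i^*\|\}$ (Tropp, 2015, Theorem 4.1.1).
- **(F4)** A $C^\beta$ ball on a cube in $\mathbb R^t$ has $\varepsilon$-entropy $O(\varepsilon^{-t/\beta})$ in the supremum norm (van der Vaart & Wellner, 1996, Theorem 2.7.1).
- **(F5)** Suppose a model contains $k+1\ge3$ laws at pairwise distance at least $\varepsilon$, with $n\,\mathrm{KL}\le\frac1{10}\log k$ for every pair. Then its minimax risk is at least a constant times $\varepsilon$ (Tsybakov, 2009, Theorem 2.5).

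### 3.4 Problem setting

Fix $\beta\ge2$, an integer $t\ge2$, and constants $\Lambda\ge1$ and $D>0$. An *architecture* consists of a depth $L$ and widths $d=d_0,d_1,\dots,d_L\ge t$. A generator is a map $g=g_L\circ\cdots\circ g_1$, where

$$
g_j:\mathbb R^{d_{j-1}}\to\mathbb R^{d_j},\qquad (g_j)_i=\varphi_{j,i}\circ\pi_{j,i},\qquad \|\varphi_{j,i}\|_{C^\beta(\mathbb R^t)}\le\Lambda .
$$

Here $\pi_{j,i}$ selects $t$ distinct coordinates, some of which $\varphi_{j,i}$ may ignore. Both $\varphi_{j,i}$ and $\pi_{j,i}$ are unknown.

Put $x_0=\mathrm{id}$ and $x_j=g_j\circ\cdots\circ g_1$. We call $a_{j,i}=\pi_{j,i}\circ x_{j-1}$ the *input map* of neuron $(j,i)$. As a function of the latent variable, the neuron equals

$$
K_{a_{j,i}}\varphi_{j,i}=K_{g_1}\cdots K_{g_{j-1}}K_{\pi_{j,i}}\varphi_{j,i}.
$$

**Assumption 1.** Every input map $a$ satisfies $\det(Ja\,Ja^*)\ge D$ on $[0,1]^d$.

**Assumption 2.** The latent variable $U$ has a known bounded density $p$ supported in $[0,1]^d$, and $p\in H^s(\mathbb R^d)$ for some $0\le s<\beta-1$.

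Let $\mathcal G$ be the set of generators satisfying Assumption 1, and let $P_g$ be the law of $g(U)$. For estimators $\hat P$ based on $n$ independent observations from $P_g$, the minimax risk is

$$
\mathfrak M_n=\inf_{\hat P}\sup_{g\in\mathcal G}\mathrm E\,W_1(\hat P,P_g).
$$

**Example 1.** Suppose $\det(Jg_j\,Jg_j^*)$ is bounded below on $x_{j-1}([0,1]^d)$ for every $j<L$, as in a well-conditioned normalizing flow. The largest singular value of $Jg_j$ is bounded, so its smallest one is bounded below. Multiplying these bounds gives Assumption 1. The last layer needs no rank condition, so $P_g$ may be singular.

**Example 2.** The *uniform* latent law has $p=1_{[0,1]^d}$, and we set $s_*=1/2$. A *smooth* latent law has $p=p_1^{\otimes d}$, where $p_1\in C^\infty(\mathbb R)$ is supported in $[0,1]$ and positive on $I=[1/4,3/4]$, and we set $s_*=\beta-1$. In both cases Assumption 2 holds for every $0\le s<s_*$.

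## 4 Koopman-based bound of the minimax risk

Assumptions 1 and 2 are in force throughout this section. Proofs are given in Appendix A.

### 4.1 Bound for a single neuron

**Lemma 1.** *There is a constant $r_0>0$ such that the following holds for every input map $a$, every $q\in[0,1]^d$ and every $r\le r_0$. For $A\in L^2(\mathbb R^t)$, and for $w\in H^s$ supported in $B(q,r)$,*

$$
\|K_aA\|_{L^2(B(q,r))}\lesssim\frac{r^{(d-t)/2}\,\|A\|_{L^2}}{\det(Ja(q)Ja(q)^*)^{1/4}},\qquad
\|K_a^*w\|_{H^s(\mathbb R^t)}\lesssim r^{(d-t)/2}\|w\|_{H^s(\mathbb R^d)} .
$$

Fix a dyadic number $\rho_0\le\min\{1/2,r_0/(2\sqrt d)\}$. For dyadic $\rho\le\rho_0$, define

$$
\mathcal A_\rho=\{F\in C^\infty(\mathbb R^{d_L}) : \|\partial^\alpha F\|_\infty\le\rho^{-|\alpha|}\text{ for all }\alpha\},\qquad
\Delta_\rho(g,g')=\sup_{f\in\rho\mathcal A_\rho}|P_gf-P_{g'}f| .
$$

The pseudometric $\Delta_\rho$ measures the part of $W_1$ at scale $\rho$.

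We describe these discriminators by Hilbert space coordinates. Fix $g^0\in\mathcal G$ and $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $q\in\rho\mathbb Z^d\cap[0,1]^d$, $\alpha\in\mathbb N_0^{d_L}$ and bounded $v$, put

$$
\psi_{q,\alpha}(u)=\frac{2^{|\alpha|}}{\alpha!}\,\chi\Big(\frac{u-q}\rho\Big)\Big(\frac{g^0(u)-g^0(q)}\rho\Big)^{\alpha},\qquad
\Theta v=\Big(\rho^{-d/2}\!\int\psi_{q,\alpha}\,v\,p\Big)_{q,\alpha}.
$$

**Lemma 2.** *Let $a,a'$ be input maps of $g^0$, let $0<\ell\le\rho$, and let $\Omega=[-\Lambda,\Lambda]^t$.*

1. *For $F\in\mathcal A_\rho$, we have $|\int(K_{g^0}F)\,v\,p|\lesssim\|\Theta v\|_2$.*
2. *Fix $m$ with $\|m\|_{C^{\beta-1}}\lesssim1$. As $A$ ranges over the functions in $C_c(\mathbb R^t)$ with $\|A\|_{H^{-s}}\le1$, the vectors $\Theta(m\,K_aA)$ have Gaussian complexity $O(\rho^{-s-t/2})$.*
3. *Fix $m$ with $\|m\|_\infty\lesssim1$. As $A,A'$ range over the $\ell^{-1}$-Lipschitz maps $\Omega\to[-1,1]$, the vectors $\Theta(m\,K_aA\,K_{a'}A')$ have Gaussian complexity $O(\rho^{-t/2}\sqrt{\log(1/\ell)})$.*

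There are about $\rho^{-d}$ locations $q$, but $d$ is absent from these exponents. It is cancelled by the factor $r^{(d-t)/2}$ in Lemma 1.

### 4.2 Bound for the whole generator

We describe every neuron at resolution $\ell$ and expand the generator to second order in the remaining error. The linear and quadratic terms have exactly the forms treated in Lemma 2.

**Proposition 3.** *For dyadic $\rho\le\rho_0$ and $0<\ell\le\rho$, the class $\mathcal G$ can be split into at most $\exp(C\ell^{-t})$ sets whose $\Delta_\rho$-diameter is at most a constant times*

$$
\mathcal E(\ell,\rho)=\ell^\beta\Big(\frac\ell\rho\Big)^{s+t/2}+\ell^{2\beta-1}\Big(\frac\ell\rho\Big)^{t/2}\sqrt{\log\frac1\ell}+\ell^{3\beta-2}. \tag{2}
$$

A covering in the supremum norm gives only the diameter $\ell^\beta$, whatever $\rho$ is. The improvement in (2) lets us use fewer discriminators at coarse scales, where their variance is largest.

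**Proposition 4.** *Let $h\le\rho_0$ be dyadic, and choose $\ell_\rho\in(0,\rho]$ for each dyadic $\rho\in[h,\rho_0]$. There is an estimator $\hat g\in\mathcal G$ such that*

$$
\sup_{g\in\mathcal G}\mathrm E\,W_1(P_{\hat g},P_g)\lesssim h^\beta+\frac{h^{1-t/2}}{\sqrt n}+\sum_{h\le\rho\le\rho_0}\Big(\mathcal E(\ell_\rho,\rho)+\frac{\rho\,\ell_\rho^{-t/2}}{\sqrt n}\Big). \tag{3}
$$

### 4.3 Rate above the threshold ($r_1<r_2$)

All lower bounds below hold for sufficiently large $n$, provided the fixed constants $\Lambda$ and $1/D$ are sufficiently large.

**Theorem 5 (First Main Theorem).** *If $(t-2)(s+t/2)>2\beta$, then every architecture satisfies*

$$
\mathfrak M_n\lesssim n^{-\beta/(2\beta+t-2)}.
$$

*For the latent laws of Example 2, the reverse inequality holds for every architecture and every $t\ge2$.*

In Example 2, a suitable $s$ exists exactly when $(t-2)\mu_*>2\beta$, which is equivalent to $r_1<r_2$. For a smooth latent law, this means $t\ge4$. For the uniform law, it means $(t-2)(t+1)>4\beta$. Taking $s=0$ gives the upper bound for every bounded latent density when $t(t-2)>4\beta$.

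When all widths are equal, the generators in the lower bound are diffeomorphisms on the latent cube. The rate is therefore also minimax for normalizing flows.

### 4.4 Rate at and below the threshold ($r_2\le r_1$)

**Theorem 6 (Second Main Theorem).** *Consider a latent law of Example 2. Suppose $(t-2)\mu_*\le2\beta$, and let $\eta>0$.*

1. *Some architecture satisfies $\mathfrak M_n\gtrsim n^{-r_2-\eta}$.*
2. *If $\mu_*\le2\beta-2$, then every architecture satisfies $\mathfrak M_n\lesssim n^{-r_2+\eta}$.*

Under the hypothesis of Theorem 6, we have $\mu_*\le\beta\le 2\beta-2$ whenever $t\ne3$. For $t=3$, we have $\mu_*=2$ in the uniform case and $\mu_*=\beta+1/2$ in the smooth case. The condition in part 2 thus fails only for a smooth latent law with $t=3$ and $\beta<5/2$. Theorems 5 and 6 together prove (1).

**Remark 7.** Assumption 1 cannot be removed from Theorem 5. This follows from the construction for Theorem 6, as explained in Appendix B.

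## 5 Conclusion and discussion

We used determinant bounds for Koopman operators to find the dimension-free Wasserstein exponent of full-rank deep generators. For the uniform latent law, the answer covers all $\beta\ge2$ and $t\ge2$.

The results have several limitations. The constants depend on the architecture, and the estimator is not computationally efficient. We do not treat $\beta<2$ or unbounded latent laws. For a smooth latent law with $t=3$ and $2\le\beta<5/2$, we prove that $n^{-r_1}$ fails but do not match the lower bound. Below the threshold, $r_2$ describes the worst architecture, and a particular small one may admit a faster rate. The construction in that regime also discards $t$ coordinates in its last layer, so the rate for bijective flows below the threshold remains open.

# Appendix

## A Proofs

### Proof of Lemma 1

Let $\Pi:\mathbb R^d\to\mathbb R^{d-t}$ have orthonormal rows spanning $\ker Ja(q)$. The square matrix $T$ defined by $Tu=(Ja(q)u,\Pi u)$ satisfies $|\det T|=\det(Ja(q)Ja(q)^*)^{1/2}\ge\sqrt D$ and $\|T\|\lesssim1$. Hence $\|T^{-1}\|\lesssim1$.

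Let $a_1$ be the affine Taylor polynomial of $a$ at $q$. Take a smooth $\chi_0$ equal to one on $B(0,1)$ and supported in $B(0,2)$, and put

$$
\tilde a(u)=\Big(a_1(u)+\chi_0\big(\tfrac{u-q}{r_0}\big)\big(a(u)-a_1(u)\big),\ \Pi u\Big).
$$

The second derivatives of $a$ are bounded, so $\|J\tilde a-T\|\lesssim r_0$ everywhere. For a small constant $r_0$, the map $\tilde a$ is therefore a diffeomorphism of $\mathbb R^d$ with $|\det J\tilde a|\ge|\det T|/2$. The derivatives of $\tilde a$ and $\tilde a^{-1}$ of orders $1,\dots,\lfloor\beta\rfloor$ are bounded, and $1/|\det J\tilde a|$ is bounded in $C^{\beta-1}$.

On $B(q,r)$ we have $\tilde a=(a,\Pi)$, and the second component lies in a ball of volume $O(r^{d-t})$. A change of variables gives the first inequality. It also gives

$$
K_a^*w(y)=\int_{B(\Pi q,r)}\tilde w(y,z)\,dz,\qquad \tilde w=\big(w/|\det J\tilde a|\big)\circ\tilde a^{-1}.
$$

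By the Minkowski and Cauchy–Schwarz inequalities, $\|K_a^*w\|_{H^s}\lesssim r^{(d-t)/2}\|\tilde w\|_{H^s}$. Composition with $\tilde a^{-1}$ is bounded on $L^2$ and on $H^{\lfloor\beta\rfloor}$ by the chain rule, and thus on $H^s$ by interpolation. Together with (F1), this gives $\|\tilde w\|_{H^s}\lesssim\|w\|_{H^s}$. ∎

### Proof of Lemma 2

The function $\psi_{q,\alpha}$ is supported in $B_q=B(q,\sqrt d\rho)$. There are $O(\rho^{-d})$ such balls, and they have bounded overlap. On $B_q$, the derivatives of order $k\le\lfloor\beta\rfloor$ of $(g^0-g^0(q))/\rho$ are $O(\rho^{-k})$. Hence

$$
\|\partial^\gamma\psi_{q,\alpha}\|_\infty\le b_\alpha\rho^{-|\gamma|}\quad(|\gamma|\le\lfloor\beta\rfloor),\qquad b_\alpha=C^{1+|\alpha|}/\alpha!,\qquad\sum_\alpha b_\alpha\lesssim1. \tag{4}
$$

**Part 1.** The Taylor series of $F$ at $g^0(q)$ converges uniformly on bounded sets. Thus $K_{g^0}F=\sum c_{q,\alpha}\psi_{q,\alpha}$ on $[0,1]^d$, where $c_{q,\alpha}=(\rho/2)^{|\alpha|}\partial^\alpha F(g^0(q))$. Since $|c_{q,\alpha}|\le2^{-|\alpha|}$, we have $\|c\|_2\lesssim\rho^{-d/2}$. The Cauchy–Schwarz inequality gives the claim.

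**Part 2.** By (4) and bounded overlap, the map $w\mapsto(\psi_{q,\alpha}w)_{q,\alpha}$ has norm $O(\rho^{-k})$ from $H^k$ to $\ell^2(H^k)$ for $k=0$ and $k=\lfloor\beta\rfloor$. Interpolation gives the same statement for $k=s$.

The coordinates of $\Theta(mK_aA)$ are $\rho^{-d/2}\int A\,K_a^*(\psi_{q,\alpha}mp)$. By duality, Jensen's inequality, Lemma 1 and (F1), the Gaussian complexity is at most a constant times

$$
\rho^{-d/2}\Big(\sum_{q,\alpha}\|K_a^*(\psi_{q,\alpha}mp)\|_{H^s}^2\Big)^{1/2}
\lesssim\rho^{-t/2}\Big(\sum_{q,\alpha}\|\psi_{q,\alpha}mp\|_{H^s}^2\Big)^{1/2}
\lesssim\rho^{-t/2-s}.
$$

**Part 3.** Choose a constant $C$ such that $I_q=B(a(q),C\rho)$ contains $a(B_q)$, and define $I_q'$ from $a'$ in the same way.

We first show that each $y\in\mathbb R^t$ lies in $O(\rho^{t-d})$ of the balls $I_q$. If $y\in I_q$, then $B_q\subset a^{-1}(B(y,2C\rho))$. All the $B_q$ are covered by $O(1)$ balls of radius $r_0$ centered in $[0,1]^d$. Applying Lemma 1 to the indicator of $B(y,2C\rho)$ shows that the union of the relevant $B_q$ has volume $O(\rho^t)$. Bounded overlap gives the count. The same count holds for $I_q'$.

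Let $V\subset L^2(\Omega)$ be the space of functions that are constant on the cells of a grid with mesh of order $\ell^{d+1}$, extended by zero. Then $\log\dim V\lesssim\log(1/\ell)$. We replace $A,A'$ by elements of $V$ that are bounded by one and lie within uniform distance $O(\ell^d)$ on $\Omega$. Both input maps send $[0,1]^d$ into $\Omega$. By (4), the replacement changes the Gaussian complexity by $O(\rho^{-d/2}\ell^d)=O(1)$.

Define operators $M_{q,\alpha}$ on $V$ by

$$
\langle A,M_{q,\alpha}A'\rangle=\rho^{-d/2}\int\psi_{q,\alpha}\,m\,K_aA\,K_{a'}A'\,p .
$$

The Cauchy–Schwarz inequality and Lemma 1 give

$$
|\langle A,M_{q,\alpha}A'\rangle|\lesssim b_\alpha\,\rho^{d/2-t}\,\|A\|_{L^2(I_q)}\|A'\|_{L^2(I_q')}.
$$

Consequently,

$$
\sum_{q,\alpha}\|M_{q,\alpha}A'\|^2\lesssim\rho^{d-2t}\sum_q\|A'\|_{L^2(I'_q)}^2\lesssim\rho^{-t}\|A'\|^2 ,
$$

and the same bound holds for the adjoints. The norms $\|M_{q,\alpha}\|$ are summable, so (F3) extends to this series and gives

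$$
\mathrm E\Big\|\sum\xi_{q,\alpha}M_{q,\alpha}\Big\|\lesssim\rho^{-t/2}\sqrt{\log(1/\ell)}.
$$

Since $\|A\|_{L^2},\|A'\|_{L^2}\lesssim1$, the claim follows. ∎

### Proof of Proposition 3

We first partition the neurons. Fix $\zeta\in C_c^\infty(\mathbb R^t)$ equal to one near $\Omega$.

**Lemma A.** *For $0<\ell\le1$, the ball $\{\|\varphi\|_{C^\beta}\le\Lambda\}$ can be split into at most $\exp(C\ell^{-t})$ sets with the following property. If $\varphi,\varphi^0$ lie in the same set, then $\delta=\zeta(\varphi-\varphi^0)$ satisfies*

$$
\|\delta\|_{C^k}\lesssim\ell^{\beta-k}\quad(k=0,1,2),\qquad\|\delta\|_{H^{-s}}\lesssim\ell^{\beta+s}.
$$

*Proof.* By (F4), there is a partition for $k=0$. The inequality $\|\delta\|_{C^k}\lesssim\|\delta\|_\infty^{1-k/\beta}\|\delta\|_{C^\beta}^{k/\beta}$ covers $k=1,2$.

For the last bound, regard $\zeta\varphi$ as a function on a torus whose fundamental cube contains $\operatorname{supp}\zeta$ in its interior. On such functions, the periodic $H^{-s}$ norm dominates the norm on $\mathbb R^t$ up to a constant. The $k$th dyadic block of the Fourier series lies in an $L^2$ ball of radius $O(2^{-k\beta})$ and dimension $O(2^{kt})$.

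Choose $k_0$ with $2^{-k_0}\asymp\ell$. For $k\le k_0$, split the $k$th ball into sets of diameter $2^{-k\beta-(k_0-k)(\beta+s+1)}$. By the volume bound, the logarithm of the total number of sets is $O(\sum_{k\le k_0}2^{kt}(1+k_0-k))=O(\ell^{-t})$. Within one set,

$$
\|\delta\|_{H^{-s}}\lesssim\sum_{k\le k_0}2^{-k(\beta+s)-(k_0-k)(\beta+s+1)}+\sum_{k>k_0}2^{-k(\beta+s)}\lesssim\ell^{\beta+s}.
$$

Take the common refinement of the two partitions. ∎

Split $\mathcal G$ according to the selections $\pi_{j,i}$ and the sets of Lemma A that contain the $\varphi_{j,i}$. This gives at most $\exp(C\ell^{-t})$ cells. Fix a nonempty cell and an element $g^0$ of it, and let $g$ be any element of the same cell.

Put $\delta_j=g_j-g_j^0$ and $e_j=x_j-x_j^0$. On the convex set $[-\Lambda,\Lambda]^{d_{j-1}}$, the components of $\delta_j$ are $\delta_{j,i}\circ\pi_{j,i}$, with $\delta_{j,i}$ as in Lemma A. On $[0,1]^d$ we have

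$$
e_j=g_j^0(x_{j-1}^0+e_{j-1})-g_j^0(x_{j-1}^0)+\delta_j(x_{j-1}^0+e_{j-1}).
$$

Induction gives

$$
|e_j|\lesssim\ell^\beta. \tag{5}
$$

Let $T_j$ and $B_j$ be the first and second derivatives of $g_j^0$ at $x_{j-1}^0$. Starting from $e_0'=e_0''=0$, define

$$
e_j'=T_je_{j-1}'+\delta_j(x_{j-1}^0),\qquad
e_j''=T_je_{j-1}''+\tfrac12B_j[e_{j-1}',e_{j-1}']+J\delta_j(x_{j-1}^0)\,e_{j-1}'.
$$

Then $|e_j'|\lesssim\ell^\beta$ and $|e_j''|\lesssim\ell^{2\beta-1}$. We claim that $e_j=e_j'+e_j''+O(\ell^{3\beta-2})$. The induction step produces three new errors.

- Expanding $g_j^0$ to second order leaves $O(\ell^{\beta\min\{\beta,3\}})$. This is $O(\ell^{3\beta-2})$ because $(\beta-1)(\beta-2)\ge0$.
- Expanding $\delta_j$ to first order leaves $O(\ell^{\beta-2}\ell^{2\beta})$.
- Replacing $e_{j-1}$ by $e_{j-1}'$ in the terms with $B_j$ and $J\delta_j$ costs $O(\ell^{\beta-1}\ell^{2\beta-1})$.

This proves the claim. For $f\in\rho\mathcal A_\rho$, Taylor's formula and $\ell\le\rho$ now give

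$$
f\circ g-f\circ g^0=\nabla f(g^0)\cdot(e_L'+e_L'')+\tfrac12\nabla^2f(g^0)[e_L',e_L']+O(\ell^{3\beta-2}).
$$

The functions $\partial_kf$ and $\rho\,\partial_k\partial_{k'}f$ belong to $\mathcal A_\rho$. Unrolling the recursions therefore yields

$$
f\circ g-f\circ g^0=\sum_\nu(K_{g^0}F_\nu)\,v_\nu(g)+O(\ell^{3\beta-2}). \tag{6}
$$

The sum has $O(1)$ terms. Each $F_\nu\in\mathcal A_\rho$ depends only on $f$. Each $v_\nu(g)$ is independent of $f$ and has one of two forms.

- The linear terms are $m\,K_a\delta_{j,i}$, where $m$ is an entry of a product of the matrices $T_k$. Thus $\|m\|_{C^{\beta-1}}\lesssim1$.
- The quadratic terms are $\ell^{2\beta-1}m\,K_aA\,K_{a'}A'$, where $\|m\|_\infty\lesssim1$. Here $A,A'$ are small constant multiples of functions $\ell^{-\beta}\delta_{j,i}$ or $\ell^{1-\beta}\partial_k\delta_{j,i}$. Any extra factor $\ell$ or $\ell/\rho$ is included in $m$.

In both cases, $a,a'$ are input maps of $g^0$, and $m$ does not depend on $g$. By Lemmas A and 2, as $g$ ranges over the cell, the vectors $\Theta v_\nu(g)$ have Gaussian complexity $O(\gamma_0)$, where

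$$
\gamma_0=\ell^{\beta+s}\rho^{-s-t/2}+\ell^{2\beta-1}\rho^{-t/2}\sqrt{\log(1/\ell)} .
$$

By (F2), the cell splits into at most $\exp(C\ell^{-t})$ parts on which every $\Theta v_\nu$ varies by at most $\gamma_0\ell^{t/2}$. For $g,g'$ in one part, subtract the two expansions (6), integrate against $p$, and use part 1 of Lemma 2. We obtain

$$
\Delta_\rho(g,g')\lesssim\gamma_0\ell^{t/2}+\ell^{3\beta-2}=\mathcal E(\ell,\rho).\qquad∎
$$

### Proof of Proposition 4

All the laws $P_g$ are supported in one bounded cube. In the dual formula for $W_1$, we may therefore restrict to $1$-Lipschitz functions $f$ with $\|f\|_\infty\lesssim1$.

Let $\phi$ be a real Schwartz function whose Fourier transform equals one near zero and is supported in the unit ball. Put $\phi_\rho=\rho^{-d_L}\phi(\cdot/\rho)$. Then $\|f-\phi_\rho*f\|_\infty\lesssim\rho$, and

$$
f=\phi_{\rho_0}*f+\sum_{h\le\rho<\rho_0}(\phi_\rho-\phi_{2\rho})*f+(f-\phi_h*f).
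$$

The term at scale $\rho$ is $O(\rho)$ and has spectrum in $B(0,1/\rho)$. By Bernstein's inequality, it lies in $C\rho\mathcal A_\rho$. The last term lies in $C\mathcal R$, where $\mathcal R$ is the class of $1$-Lipschitz functions bounded by $h$. Index the classes $\rho\mathcal A_\rho$ and $\mathcal R$ by $\iota$, and let $\Delta_\iota$ be the associated pseudometrics. We have shown that $W_1\lesssim\sum_\iota\Delta_\iota$.

For each $\iota$, we partition $\mathcal G$ into $N_\iota$ sets of $\Delta_\iota$-diameter at most $\varepsilon_\iota$. For $\rho\mathcal A_\rho$, we use Proposition 3 with $\ell=\ell_\rho$. For $\mathcal R$, we use (5) with $\ell=h$, which gives $\log N_\iota\lesssim h^{-t}$ and $\varepsilon_\iota\asymp h^\beta$.

Choose a representative of each set. For each pair of representatives, choose a function in the class that attains their distance to within $\varepsilon_\iota$. These functions form a set $\mathcal F_\iota$ of size at most $N_\iota^2$. The triangle inequality gives

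$$
\Delta_\iota(g,g')\le\max_{f\in\mathcal F_\iota}|P_gf-P_{g'}f|+5\varepsilon_\iota\qquad(g,g'\in\mathcal G).
$$

Let $\mathcal G_0$ be a finite set with one element from each nonempty set of the common refinement of all the partitions. Let $P_n$ be the empirical measure, and define

$$
\hat g\in\operatorname*{arg\,min}_{g'\in\mathcal G_0}\ \sum_\iota\max_{f\in\mathcal F_\iota}|P_{g'}f-P_nf| .
$$

For the true generator $g$, put $Z_\iota=\max_{f\in\mathcal F_\iota}|P_gf-P_nf|$. Comparing $\hat g$ with the element of $\mathcal G_0$ that represents $g$ gives

$$
\sum_\iota\Delta_\iota(\hat g,g)\le\sum_\iota(6\varepsilon_\iota+2Z_\iota).
$$

By Hoeffding's maximal inequality, $\mathrm EZ_\iota\lesssim\rho\,\ell_\rho^{-t/2}/\sqrt n$ for the class $\rho\mathcal A_\rho$, and $\mathrm EZ_\iota\lesssim h^{1-t/2}/\sqrt n$ for $\mathcal R$. This proves (3). ∎

### Proof of Theorem 5

**Upper bound.** Put $\mu=s+t/2$. Since $s<\beta-1$, the hypothesis $(t-2)\mu>2\beta$ forces $t\ge4$.

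We may assume that $n$ is large. Let $h$ be the smallest dyadic number that is at least $n^{-1/(2\beta+t-2)}$, so that $n^{-1/2}\asymp h^{\beta-1+t/2}$. Choose $0<\theta<1/2$ so small that

$$
\kappa=\mu-2(1+\theta)(\beta+\mu)/t>0 .
$$

For each dyadic $\rho\in[h,\rho_0]$, set

$$
x=h/\rho,\qquad\lambda=\max\{x,\rho\}^\theta,\qquad\ell=\ell_\rho=h\,(x\lambda)^{-2/t}.
$$

Since $\lambda\ge x^\theta$, we have $\ell\le hx^{-2(1+\theta)/t}\le\rho$. Since $t\ge4$ and $\lambda\ge\rho^\theta$, we also have $\ell^2\le h\rho^{1-\theta}$. The terms of (3) at scale $\rho$ satisfy

$$
\frac{\rho\,\ell^{-t/2}}{\sqrt n}\asymp h^\beta\lambda\le h^\beta(x^\theta+\rho^\theta),\qquad
\ell^\beta(\ell/\rho)^\mu\le h^\beta x^\kappa,\qquad
\ell^{3\beta-2}\le\ell^{2\beta}\le h^\beta\rho^{(1-\theta)\beta}.
$$

The function $\ell\sqrt{\log(1/\ell)}$ is increasing on $(0,1/2]$, so the remaining term satisfies

$$
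\ell^{2\beta-1}(\ell/\rho)^{t/2}\sqrt{\log(1/\ell)}\le\frac{\ell^{2\beta}}{\rho}\sqrt{\log(1/\rho)}\le h^\beta\rho^{(1-\theta)\beta-1}\sqrt{\log(1/\rho)}.
$$

All exponents of $x$ and $\rho$ on the right are positive. The sum over dyadic $\rho$ is therefore $O(h^\beta)$, as are the first two terms of (3).

**Lower bound.** We use the standard bump construction, as in Chae (2022). Here and below, every neuron is multiplied by a fixed smooth cutoff equal to one on $[-10,10]^t$. This does not change the generator near the latent cube. In the uniform case, we write $p_1=1_{[0,1]}$.

Let $\Psi\ge0$ be a nonzero smooth function supported in a cube of side $1/(20t)$ inside $(0,1)^t$. For a large integer $M$, let $j$ range over the $N\asymp M^t$ points of $\mathbb Z^t$ with $(j+[0,1]^t)/M\subset I^t$. For $\sigma\in\{\pm1\}^N$ and a small constant $c>0$, define

$$
U_\sigma(y)=y+cM^{-\beta}\sum_j\sigma_j\Psi(My-j)\,(1,0,\dots,0). \tag{7}
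$$

This is a diffeomorphism of $\mathbb R^t$ that preserves the support of each bump. It satisfies $\|U_\sigma-\mathrm{id}\|_{C^\beta}\lesssim c$ and $\det JU_\sigma=1+O(cM^{1-\beta})$.

Let the first layer apply $U_\sigma$ to the first $t$ coordinates. Every other neuron with index at most $\min_jd_j$ copies the coordinate with that index. The remaining neurons output zero. All ignored inputs are chosen among the first $t$ coordinates. These generators belong to $\mathcal G$.

Let $Y$ consist of the first $t$ latent coordinates. Since $p_1$ is smooth and positive on $I$, the density of $U_\sigma(Y)$ is that of $Y$ times $1+O(cM^{1-\beta})$. The KL divergence between any two of the generated laws is thus $O(c^2M^{2-2\beta})$.

Take $F\in C_c^\infty((0,1)^t)$ with $F(y)=y_1$ on $\operatorname{supp}\Psi$. The function $f(y)=M^{-1}\sum_j(\sigma_j-\sigma_j')F(My-j)$ is $O(1)$-Lipschitz, and

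$$
\mathrm Ef(U_\sigma(Y))-\mathrm Ef(U_{\sigma'}(Y))=cM^{-\beta}\sum_j(\sigma_j-\sigma'_j)^2\,\mathrm E\Psi(MY-j).
$$

This is at least a constant times $cM^{-\beta}$ when $\sigma,\sigma'$ differ in at least $N/4$ places.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. Greedy selection therefore gives at least $e^{N/8}$ vectors with this separation. Take $M=\lceil n^{1/(2\beta+t-2)}\rceil$ and $c$ small, and apply (F5). ∎

### Proof of Theorem 6

**Upper bound.** Take $s<s_*$ and put $\mu=s+t/2$. Since $s<\beta-1$ and $\mu\le2\beta-2$, formula (2) gives $\mathcal E(\ell,\rho)\lesssim\ell^\beta(\ell/\rho)^\mu$. Choose $h$ as in the preceding proof, and put

$$
\ell_\rho=(\rho^{1+\mu}n^{-1/2})^{1/(\beta+\mu+t/2)} .
$$

Then $\ell_\rho\le\rho$ for $\rho\ge h$, and $\ell_\rho^\beta(\ell_\rho/\rho)^\mu=\rho\,\ell_\rho^{-t/2}n^{-1/2}$. For fixed $n$, this quantity is a multiple of a power of $\rho$, so its maximum on $[h,1]$ occurs at an endpoint. There are $O(\log n)$ scales, and (3) gives

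$$
\mathfrak M_n\lesssim\big(n^{-r_1}+n^{-(\beta+\mu)/(2\beta+2\mu+t)}\big)\log n .
$$

We have $r_1\ge r_2$. Taking $s$ close enough to $s_*$ proves part 2.

**Lower bound.** From now on, write $\mu=\mu_*$. By its definition and the discussion after Theorem 6,

$$
\mu\le\beta-1+t/2,\qquad\mu\le\beta+1/2. \tag{8}
$$

Fix an integer $k>\beta$. The latent variable is $(X,Z,Y)\in\mathbb R\times\mathbb R^{tk}\times\mathbb R^t$. For a large integer $H$, put $G=2^{kH}$ and $M=G/8$.

The construction feeds one neuron with a code of $Z$ plus a hidden random vector. The hidden vector keeps the input map of full rank, and we choose its law to have slowly decaying Fourier coefficients.

**Lemma B.** *There are a vector $Y'$, obtained from $Y$ by one invertible layer with Jacobian determinant at least $1/2$, and a set $\Xi\subset\mathbb Z^t\cap([M,2M]\times[-2M,2M]^{t-1})$ with $|\Xi|\asymp M^t$, such that*

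$$
c_m=\mathrm E\,e^{2\pi i\,m\cdot Y'}\quad\text{satisfies}\quad|c_m|\ge c_*M^{-\mu}\qquad(m\in\Xi).
$$

*The constant $c_*>0$, the $C^\beta$ norm of the layer, and the bounds on the density and support of $Y'$ do not depend on $M$.*

*Proof.* In the uniform case, take $Y'=(Y_1/2+Y_2^2+\dots+Y_t^2,\,Y_2,\dots,Y_t)$. Let $\Xi$ consist of the vectors with $m_1\in[M,2M]$ odd and $m_2,\dots,m_t\in[-3M/2,-M]$. Then

$$
|c_m|=\frac2{\pi m_1}\prod_{e=2}^t\Big|\int_0^1e^{2\pi i(m_1y^2+m_ey)}dy\Big| .
$$

Each stationary point $-m_e/(2m_1)$ lies in $I$. By the Fresnel formula and one integration by parts on each tail, each integral has modulus $(2m_1)^{-1/2}+O(1/m_1)$. Hence $|c_m|\gtrsim M^{-(t+1)/2}=M^{-\mu}$.

In the smooth case, take $Y'=U_\sigma(Y)$ from (7), with $\sigma$ initially random. The bumps are disjoint, so $c_m=c_m^0+\sum_j\sigma_jz_j$, where $c_m^0$ does not depend on $\sigma$ and

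$$
z_j=i\,\mathrm E\big[\sin\big(2\pi m_1cM^{-\beta}\Psi(MY-j)\big)\,e^{2\pi i\,m\cdot Y}\big].
$$

For $m$ in the stated box, the phase $2\pi m\cdot y$ varies by at most $\pi/5$ on each bump. The argument of the sine lies in $[0,\pi/2]$ for large $M$. Thus $|z_j|\gtrsim M^{1-\beta-t}$, and

$$
\mathrm E_\sigma|c_m|^2\gtrsim M^{2-2\beta-t}=M^{-2\mu}.
$$

We also have $\mathrm E_\sigma|c_m|^4\le3(\mathrm E_\sigma|c_m|^2)^2$. The Paley–Zygmund inequality gives $|c_m|\gtrsim M^{-\mu}$ with probability at least $1/12$. By averaging, some fixed $\sigma$ achieves this for at least a twelfth of the frequencies in the box. ∎

The next lemma uses a smooth staircase in the spirit of Whitney (1935). It interleaves digits as in the Kolmogorov–Arnold representation (see Schmidt-Hieber, 2021).

**Lemma C.** *There is a function $S$ with $\|S\|_{C^\beta(\mathbb R)}\lesssim1$ such that the map*

$$
w:\mathbb R^{tk}\to[0,1]^t,\qquad w_e(z)=\sum_{i=0}^{k-1}2^iS(z_{e,i}),
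$$

*has the following property. There are $G^t$ disjoint cubes $Q\subset I^{tk}$, of side $\varrho\asymp M^{-1/k}$, on each of which $w$ takes a constant value $w_Q$. These values enumerate the grid $G^{-1}\{0,\dots,G-1\}^t$.*

*Proof.* Put $\lambda_q=2^{-q-2}(1+\frac1{q+1})$, and let $I$ be the interval of level zero. In each interval of level $q-1$, keep two intervals of length $\lambda_q$, one at each end. Distinct intervals of level $q$ are at distance at least $2^{-q-1}/(q(q+1))$.

Mollification gives $\omega_q:\mathbb R\to[0,1]$ that equals zero on the left intervals of level $q$ and one on the right intervals, with $\|\omega_q\|_{C^\beta}\lesssim(2^qq^2)^\beta$. Put $S=\sum_{q=1}^H2^{-kq}\omega_q$. Its norm is bounded because $k>\beta$.

The cubes are the products of intervals of level $H$. On such a cube, $\omega_q(z_{e,i})$ is binary digit number $kq-i$ of $w_e$. Every choice of these digits occurs exactly once. ∎

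*The hypotheses.* Put $N=|\Xi|$ and $\vartheta=M^{-\beta}N^{-1/2}/\log M$. For $\sigma\in\{\pm1\}^\Xi$, define

$$
b_m(y)=\operatorname{Re}\big(c_*M^{-\mu}c_m^{-1}e^{2\pi i\,m\cdot y}\big),\qquad\delta_\sigma=\vartheta\sum_{m\in\Xi}\sigma_mb_m .
$$

The functions $b_m$ are bounded by one and are orthogonal in $L^2([0,1]^t)$. For $v\in\mathbb R^t$,

$$
R_\sigma(v):=\mathrm E\,\delta_\sigma(Y'+v)=c_*\vartheta M^{-\mu}\sum_m\sigma_m\cos(2\pi m\cdot v),
$$

$$
\mathrm E\,\delta_\sigma(Y'+v)^2=\vartheta^2\big(V_0(v)+V_\sigma(v)\big),\qquad V_\sigma(v)=\sum_{m\ne m'}\sigma_m\sigma_{m'}\,\mathrm E\,(b_mb_{m'})(Y'+v).
$$

The diagonal part $V_0$ does not depend on $\sigma$. Call $\sigma$ *good* if

$$
\Big\|\sum\sigma_mb_m\Big\|_\infty+\Big\|\sum\sigma_m\cos(2\pi m\cdot{})\Big\|_\infty\le C\sqrt{N\log M},\qquad\mathrm E_ZV_\sigma(w(Z))^2\le CN .
$$

For a large constant $C$, each condition holds for at least three quarters of all $\sigma$.

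- For the first condition, both sums are periodic and $O(MN)$-Lipschitz. Apply Hoeffding's inequality and a union bound on a grid of mesh $1/(MN)$.
- For the second, $Y'+v$ has a bounded density modulo $\mathbb Z^t$. Bessel's inequality gives $\sum_{m'}(\mathrm E\,(b_mb_{m'})(Y'+v))^2\lesssim1$ for each $m$. Thus $\mathrm E_\sigma V_\sigma(v)^2\lesssim N$, and Markov's inequality applies.

At least half of the sign vectors are therefore good. Greedy selection gives at least $\frac12e^{N/8}$ good vectors at pairwise Hamming distance at least $N/4$. We keep only these vectors. For them, $\|\delta_\sigma\|_\infty\lesssim M^{-\beta}$. Bernstein's inequality then gives $\|\delta_\sigma\|_{C^\beta}\lesssim1$ and $\|\nabla\delta_\sigma\|_\infty\le1/2$ for large $M$.

*The generators.* Fix a nonzero $\upsilon\in C_c^\infty((1/4,3/4))$, and let $\Phi_\tau$ be the flow of $\dot x=\upsilon(x)$. Apply the following layers to $(x,z,y)$, copying all coordinates that are not mentioned.

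1. Replace $y$ by its image under the layer of Lemma B.
2. Add $w(z)$ to $y$ in $k$ layers, using one summand of each $w_e$ per layer.
3. Replace $x$ by $\Phi_{-y_1}(x)$.
4. Replace $y_1$ by $y_1+\delta_\sigma(y)$.
5. Output only $(\Phi_{y_1}(x),z)$.

Each neuron uses at most $t$ inputs and has bounded $C^\beta$ norm. Each hidden layer is invertible, with determinant bounded below on the relevant set. By Example 1, the generators belong to $\mathcal G$ for a fixed architecture of depth $k+4$. The output is

$$
\big(\Phi_\tau(X),Z\big),\qquad\tau=\delta_\sigma(Y'+w(Z)).
$$

Denote its law by $P_\sigma$.

*Their densities.* For fixed $\tau$, the density of $\Phi_\tau(X)$ equals $p_1$ outside $I$. On $I$ it equals

$$
p_1+\tau\dot p+\tfrac12\tau^2\ddot p+O(|\tau|^3),
$$

where $\ddot p$ is bounded and $\dot p=-(\upsilon p_1)'$ is smooth and nonzero.

Let $p_\sigma(x\mid z)$ be the conditional density of the first output coordinate. Averaging over $Y'$ and subtracting cancels $V_0$, which gives

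$$
p_\sigma(x\mid z)-p_{\sigma'}(x\mid z)=\dot p(x)\,(R_\sigma-R_{\sigma'})(w(z))+\mathrm{err}(x,z). \tag{9}
$$

The error vanishes for $x\notin I$. By goodness and (8), its norm in $L^2(dx\otimes P_Z)$ is

$$
O(\vartheta^2\sqrt N+M^{-3\beta})=O(M^{-2\beta-t/2}+M^{-3\beta})=O(M^{-\beta-\mu-1}).
$$

Put $\varepsilon=M^{-\beta-\mu}/\log M$. Goodness also gives $\|R_\sigma\|_\infty\lesssim\varepsilon\sqrt{\log M}$. The conditional densities are bounded below on $I$, so (9) and $\mathrm{KL}\le\chi^2$ imply

$$
\mathrm{KL}(P_\sigma,P_{\sigma'})\lesssim M^{-2\beta-2\mu}/\log M. \tag{10}
$$

*Their separation.* The function

$$
f(x,z)=\frac{\dot p(x)}{\varepsilon\sqrt{\log M}}\sum_Q(R_\sigma-R_{\sigma'})(w_Q)\operatorname{dist}(z,Q^c)
$$

is $O(1)$-Lipschitz and is bounded by $O(\varrho)$. Each cube satisfies $\mathrm E\operatorname{dist}(Z,Q^c)\gtrsim\varrho\,G^{-t}$.

For $m,m'\in\Xi$, the coordinates of $m\pm m'$ have modulus less than $G$, and $m+m'\ne0$. The functions $\cos(2\pi m\cdot v)$ are thus orthogonal on the grid of Lemma C, with mean square $1/2$. For distinct selected vectors $\sigma,\sigma'$, it follows that

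$$
G^{-t}\sum_Q(R_\sigma-R_{\sigma'})(w_Q)^2\gtrsim\vartheta^2M^{-2\mu}N=\varepsilon^2 .
$$

Integrating (9) against $f$ gives, for large $M$,

$$
W_1(P_\sigma,P_{\sigma'})\gtrsim\frac{\varrho\,\varepsilon}{\sqrt{\log M}}-O(\varrho M^{-\beta-\mu-1})\gtrsim\frac{M^{-\beta-\mu-1/k}}{(\log M)^{3/2}}. \tag{11}
$$

Choose the smallest $H$ with $M^{2\beta+2\mu+t}\ge n$. Then $M\asymp n^{1/(2\beta+2\mu+t)}$, and (10) gives $n\,\mathrm{KL}=o(N)$. By (F5) and (11),

$$
\mathfrak M_n\gtrsim n^{-(\beta+\mu+1/k)/(2\beta+2\mu+t)}(\log n)^{-3/2}.
$$

Taking $k$ large in terms of $\eta$ proves part 1. ∎

## B Details of Remark 7

Drop Assumption 1, and repeat the last construction with $Y'=0$. Then $c_m=1$, so we may take $\mu=0$ and $c_*=1$, with $\Xi$ the whole box. The condition on $V_\sigma$ is no longer needed, because a first-order expansion already gives (9) with error $O(M^{-2\beta})$.

The rest of the proof is unchanged and applies to every $t\ge2$. For large $k$, the resulting exponent $(\beta+1/k)/(2\beta+t)$ is smaller than $r_1$. The conclusion of Theorem 5 therefore fails without the determinant condition.
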